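# Sharp Convergence Threshold of the Modified SOR-Like Method for Gaussian Absolute Value Equations with an Alternating Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu tested their modified SOR-like method for $Ax-|x|=b$ on a randomly perturbed multiple of the identity, with solution $x^*=(-1,1,-1,1,\dots)^T$. We determine when the method solves such problems. Let $A=dI-\sigma G/\sqrt n$, where $G$ is standard Gaussian and $d>1$, $\sigma>0$ and the parameter $\omega\in(0,2)$ are fixed. The following statements hold with probability tending to one as $n\to\infty$. If $\omega\le1$ and $\sigma<(d^2-1)/\sqrt{d^2+1}$, the method converges linearly from zero. Above this threshold $x^*$ is unstable, both for this method and for the SOR-like method that inverts $A$. We find the exact limiting convergence factor and show that $\omega=1$ is optimal below the threshold. The threshold exceeds $d-1$, past which unique solvability for all $b$ fails. This gain is due to the test vector: for $x^*=(1,\dots,1)^T$ and $\omega\le1$ the threshold is $d-1$. For bounded, symmetrically distributed entries we prove the rate bound in a weaker form, over any fixed number of steps.

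## 1. Introduction

We study the absolute value equation (AVE)
$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n, \tag{1}$$
in which $|x|$ is taken componentwise. It is closely related to the linear complementarity problem [1, 2]. It is uniquely solvable for every $b$ exactly when the interval matrix $[A-I,A+I]$ is regular [3].

Ke and Ma [4] proposed the SOR-like method
$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\qquad y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|. \tag{2}$$
Its iteration matrix was studied in [5]. As observed in [6], this matrix changes with the signs of the iterates, so its spectral radius alone does not guarantee convergence. Liu, Luo, Chen and Han [7] proved convergence for $\nu=\|A^{-1}\|<1$ and $0<\omega<2/(1+\sqrt\nu)$, and showed that $\omega=1$ minimizes their upper bound on the rate.

To avoid inverting a possibly ill-conditioned $A$, Li and Wu [8] split $A=D-L-U$ into its diagonal and strictly triangular parts. Their modified SOR-like (MSOR) method is
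$$\begin{aligned}(D-\omega L)x^{(k+1)}&=((1-\omega)D+\omega U)x^{(k)}+\omega(y^{(k)}+b),\\ y^{(k+1)}&=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{aligned} \tag{3}$$
Their second example has the form
$$A=dI-W,\qquad W=\sigma G/\sqrt n,\qquad b=Ax^*-|x^*|, \tag{4}$$
where $G$ has independent entries of mean zero and variance one. As in the tests of [6, 7], the solution is the *alternating vector* $x^*=(-1,1,-1,1,\dots)^T$.

In this paper we ask how large $\sigma$ can be before (3) fails, and whether the customary choice of $x^*$ affects the answer. For Gaussian $G$, $0<\omega\le1$ and $n\to\infty$, we prove that the threshold for the alternating vector is
$$\sigma_c=\frac{d^2-1}{\sqrt{d^2+1}},$$
while for $(1,\dots,1)^T$ it is the smaller number $d-1$. The convergence conditions of [4, 6–8] all require $\|A^{-1}\|<1$, which fails for $\sigma>d-1$. We also obtain the exact convergence factor for each $\omega\in(0,2)$ and show that inverting $A$ does not raise the threshold $\sigma_c$.

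The main new tool is a reflection inequality (Lemma 2). Under symmetric noise, two coordinates with opposite solution values have no larger mean-square gain than their linearizations, however often the iterates change sign. Opposite signs alone do not suffice (Theorem 3).

Other ingredients are borrowed. Mean-square stability criteria appear in the physics of random networks [9]. The logarithmic mean in our rate was found by Aagaard and Haagerup [10] in the spectra of limits of weighted triangular Gaussian matrices. We also use Gaussian conditioning [11, 12], the leave-one-out idea (see [13]), and a small-ball estimate as in [14].

Some notation is needed. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\operatorname{sr}$ for the spectral radius. The numbers $d>1$, $\sigma>0$ and $\omega\in(0,2)$ are fixed, and $n$ is large. The vectors $x^*,x^{(0)},y^{(0)}$ are nonrandom. Positive constants $c,C$ do not depend on $n$ or on the number of steps, and "w.h.p." means with probability tending to one. Except in Theorem 5, $G$ is standard Gaussian.

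Section 2 contains the results and proofs. Section 3 evaluates the formulas on two examples, and Section 4 concludes.

## 2. Convergence of the Modified SOR-Like Iteration Method

### 2.1. Preliminaries

We say that $x^*$ has *type* $\theta\in[0,1]$ if all but $\theta n+o(n)$ indices are arranged in disjoint pairs $\{i,i'\}$ with $|i-i'|\le\sqrt n$ and $x^*_{i'}=-x^*_i$. The alternating vector has type $0$. Taking no pairs, every vector has type $1$.

Put $r=1-\omega$ and $\alpha=|r|$. For $\rho>\alpha$ define
$$\eta=\frac{\omega}{d(\rho-\alpha)},\qquad g=d\rho\eta^2,\qquad \ell(\rho)=\int_0^1\rho^{2t}\,dt=\frac{\rho^2-1}{\ln\rho^2}.$$
On the interval $J=\{\rho>\alpha:g<1\}$ define
$$\kappa_\theta=\eta^2\,\frac{1+2\theta g+g^2}{(1-g^2)^2}=\frac{1+\theta}2\,\frac{\eta^2}{(1-g)^2}+\frac{1-\theta}2\,\frac{\eta^2}{(1+g)^2}. \tag{5}$$
The function $\rho\eta$ is nonincreasing, while $g$ and $\ell(\rho)/\rho^2$ decrease to zero. Hence $\kappa_\theta\ell$ decreases strictly from $\infty$ to $0$ on $J$. Let $\rho_\theta\in J$ be the unique root of
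$$\sigma^2\kappa_\theta(\rho)\,\ell(\rho)=1. \tag{6}$$

Let the errors be $e^k=x^{(k)}-x^*$ and $f^k=y^{(k)}-|x^*|$, and put $R_k=\|(e^k,f^k)\|$. With $W_D$ the diagonal part of $W$, set
$$X=L+W_D/\omega,\qquad Y=U-rW_D/\omega,\qquad \phi_i(t)=|x_i^*+t|-|x_i^*|.$$
Then (3) becomes
$$e^{k+1}=re^k+\frac\omega d(h^k+f^k),\qquad f^{k+1}=rf^k+\omega\phi(e^{k+1}),\qquad h^k=Xe^{k+1}+Ye^k. \tag{7}$$

If $x^*$ has no zero entry, let $\Sigma=\operatorname{diag}(\operatorname{sign}x^*)$. Replacing $\phi(e)$ by $\Sigma e$ gives the *linearization* of (7), whose $2n\times2n$ iteration matrix we call $M$. We call $x^*$ *unstable* for a method if its iteration matrix at $x^*$ has spectral radius greater than one. In both (7) and its linearization, each $\phi_i$ is 1-Lipschitz, $\phi_i(0)=0$, and $\phi_{i'}(t)=\phi_i(-t)$ for every pair.

**Lemma 1** (see [15] and [11, 12]).

(a) *An $m\times m'$ matrix with independent centered entries of sub-Gaussian norm at most $s$ has norm at most $Cs(\sqrt m+\sqrt{m'}+t)$ with probability at least $1-2e^{-t^2}$.*

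(b) *A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/\Lambda^2}$.*

(c) *Let $G_1,\dots,G_B$ be independent standard Gaussian matrices with at least $K$ columns. Form the products $G_jv_j^k$, $0\le k<K$, in a fixed order, each $v_j^k$ being a measurable function of the earlier products. Then there are matrices $O_j$ with $K$ orthonormal columns such that every $v_j^k$ lies in the range of $O_j$ and $\Xi_j=G_jO_j$ is standard Gaussian.*

For (c), apply Gram–Schmidt to the vectors as they arrive, choosing any new orthogonal direction when a vector is dependent. Conditionally on the columns of $\Xi_1,\dots,\Xi_B$ revealed so far, $G_j$ is still standard Gaussian on the orthogonal complement of its revealed directions.

Fix $\rho\in J$ and a number of steps $K$. Write $\|u\|_\rho^2=\sum_k\rho^{-2k}\|u^k\|^2$, where $0\le k\le K$ for errors and $0\le k<K$ for inputs such as $h$. Solving the first two equations of (7) in coordinate $i$ gives an identity between scalar sequences:
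$$e_i=Ph_i+Q\phi_i(e_i)+\varepsilon_i,\qquad \|\varepsilon_i\|_\rho\le C(|e_i^0|+|f_i^0|).$$
Here $P$ and $Q$ are linear maps independent of $i$, and $\varepsilon_i$ is the response to the initial values. For zero initial values, the triangle inequality in (7) gives
$$\|e_i\|_\rho\le\eta(\|h_i\|_\rho+\|f_i\|_\rho),\qquad \|f_i\|_\rho\le d\rho\eta\,\|\phi_i(e_i)\|_\rho,$$
whatever sequence stands in place of $\phi_i(e_i)$. Thus $\|P\|\le\eta$ and $\|Q\|\le g<1$.

Let $S_i(h)$ be the unique solution of $e=Ph+Q\phi_i(e)$. Then $S_i(0)=0$, the map $S_i$ is Lipschitz with constant $\eta/(1-g)=\sqrt{\kappa_1}$, and for every scalar sequence $h$,
$$\|e_i-S_i(h)\|_\rho\le\sqrt{\kappa_1}\,\|h_i-h\|_\rho+C(|e_i^0|+|f_i^0|). \tag{8}$$

**Lemma 2** (reflection inequality). *For every pair $\{i,i'\}$ and every $h$,*
$$\|S_i(h)\|_\rho^2+\|S_{i'}(-h)\|_\rho^2\le2\kappa_0\|h\|_\rho^2 .$$

*Proof.* We omit the subscript $\rho$. Put $e=S_i(h)$ and $\tilde e=-S_{i'}(-h)$, so that
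$$e=Ph+Q\phi_i(e),\qquad \tilde e=Ph-Q\phi_i(\tilde e).$$
With $p=(\phi_i(e)-\phi_i(\tilde e))/2$ and $q=(\phi_i(e)+\phi_i(\tilde e))/2$, this reads
$$(e+\tilde e)/2=Ph+Qp,\qquad (e-\tilde e)/2=Qq.$$
Let $N^2=(\|e\|^2+\|\tilde e\|^2)/2$. The Lipschitz property gives both
$$\|p\|^2+\|q\|^2\le N^2\qquad\text{and}\qquad\|p\|\le\|e-\tilde e\|/2\le g\|q\|.$$
Hence $\|p\|\le gt$, where $t=N/\sqrt{1+g^2}$. With $H=\eta\|h\|$, the parallelogram law gives
$$N^2\le(H+g\|p\|)^2+g^2\|q\|^2\le H^2+2g^2Ht+g^2N^2.$$
This is the inequality $\big((1-g^2)t-H\big)\big((1+g^2)t+H\big)\le0$. So $t\le H/(1-g^2)$, that is, $N^2\le\kappa_0\|h\|^2$. ∎

**Lemma 3.** *Let $E_1,\dots,E_B\ge0$ be not all zero, and put*
$$V_j=\rho^2\sum_{l<j}E_l+\sum_{l\ge j}E_l,\qquad \psi(t)=\int_0^t\frac{du}{1+(\rho^2-1)u}.$$
*Then $\sum_{j=1}^B\psi(E_j/V_j)=1/\ell(\rho)$.*

*Proof.* The case $\rho=1$ is clear. Otherwise $\psi(E_j/V_j)=\ln(V_{j+1}/V_j)/(\rho^2-1)$, and $V_{B+1}=\rho^2V_1$. ∎

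On $[0,1]$ the function $\psi$ is increasing and Lipschitz, and $\psi(t)=t+O(t^2)$. Also, $V_j/V_1$ lies between $1$ and $\rho^2$.

### 2.2. Convergence

Divide the indices into $B$ consecutive blocks of sizes $m_j=n/B+O(1)$, where $B$ is a large constant. Write $e_{[j]}$ for the restriction to block $j$, and $X_j,Y_j$ for the diagonal blocks of $X,Y$. Let $G_j$ be the submatrix of $G$ with rows in block $j$ and columns outside it. Then
$$h^k_{[j]}=\frac\sigma{\sqrt n}G_jv_j^k+X_je^{k+1}_{[j]}+Y_je^k_{[j]},\qquad v_j^k=\big(e^{k+1}_{[1]},\dots,e^{k+1}_{[j-1]},e^k_{[j+1]},\dots,e^k_{[B]}\big). \tag{9}$$

Let $\Omega$ be the event that $\|X_j\|,\|Y_j\|\le C_0B^{-1/2}$ and $\|G_j\|\le C_0\sqrt n$ for all $j$. By Lemma 1(a), it has probability at least $1-e^{-cn}$ for some $C_0$ independent of $B$. On $\Omega$ we have $\|(I-\omega X_j/d)^{-1}\|\le2$ for large $B$. Each block update therefore increases the error by at most a constant factor, and $R_k\le C^kR_0$.

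Until Section 2.5, take $K=\lfloor n^{1/3}\rfloor$. Conditioning on the diagonal blocks of $G$, we may apply Lemma 1(c) to the products $G_jv_j^k$. We obtain standard Gaussian $m_j\times K$ matrices $\Xi_j$. They satisfy $\|\Xi_j\|\le C\sqrt{m_j}$ with probability at least $1-e^{-cn}$.

**Lemma 4.** *Let $x^*$ have type $\theta$ and let $\rho\in J$. Consider (7) or its linearization. Let $\kappa'\le\kappa_1$ be a constant such that $\|S_i(h)\|_\rho^2\le\kappa'\|h\|_\rho^2$ for all $h$ and all unpaired $i$, and put $\kappa=\theta\kappa'+(1-\theta)\kappa_0$. If $\sigma^2\kappa\,\ell(\rho)<1$, then with probability at least $1-e^{-cn}$,*
$$R_k\le C\rho^kR_0\qquad(0\le k\le K).$$

The choice $\kappa'=\kappa_1$ is always allowed, and it gives $\kappa=\kappa_\theta$.

*Proof.* Assume $R_0>0$. Give an index the weight $\kappa'$ if it is unpaired, $\kappa_0$ if its partner is in the same block, and $\kappa_1$ otherwise. Let $\bar\kappa_j$ be the mean weight in block $j$. Only $O(B\sqrt n)$ pairs are split between blocks, so $\sum_jm_j\bar\kappa_j/n\to\kappa$.

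Regard $Z\in\mathbb R^{K\times K}$ as the sequence of its columns. With $\xi_i$ the rows of $\Xi_j$, put
$$\Psi_j(Z)=\Big(\sum_{i\text{ in block }j}\|S_i(\xi_iZ)\|_\rho^2\Big)^{1/2}.$$
For fixed $Z$, the sequences $\xi_iZ$ have a common symmetric law, and $\mathbb E\|\xi_iZ\|_\rho^2=\|Z\|_\rho^2$. Lemma 2 therefore gives $\mathbb E\Psi_j(Z)^2\le m_j\bar\kappa_j\|Z\|_\rho^2$. As a function of $\Xi_j$, the quantity $\Psi_j(Z)$ is $\sqrt{\kappa_1}\|Z\|_\rho$-Lipschitz. For fixed $\delta>0$, Lemma 1(b) gives
$$\Psi_j(Z)\le(\sqrt{\bar\kappa_j}+\delta)\sqrt{m_j}\,\|Z\|_\rho$$
with probability at least $1-e^{-cn}$.

We now make this bound uniform in $Z$. Divide the set $R_0/\sqrt n\le\|Z\|_\rho\le2^nR_0$ into dyadic shells. This gives a net of at most $Cn(1+4/\delta)^{K^2}=e^{o(n)}$ points that approximates each such $Z$ within $\delta\|Z\|_\rho$. The function $\Psi_j$ is $C\sqrt{m_j}$-Lipschitz in $Z$ and vanishes at $0$. By a union bound, with probability at least $1-e^{-cn}$,
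$$\Psi_j(Z)\le(\sqrt{\bar\kappa_j}+C\delta)\sqrt{m_j}\,\|Z\|_\rho+CR_0\qquad\text{whenever }\|Z\|_\rho\le2^nR_0. \tag{10}$$

Put $E_j=\|e_{[j]}\|_\rho^2$ and define $V_j$ as in Lemma 3. The first term of (9) is the sequence $\Xi_jZ_j$, where $Z_j$ has columns $\sigma O_j^Tv_j^k/\sqrt n$. We have $\|Z_j\|_\rho^2\le\sigma^2V_j/n$, and on $\Omega$ also $\|Z_j\|_\rho\le C^KR_0\le2^nR_0$. By (8) and (9),
$$\sqrt{E_j}\le\Psi_j(Z_j)+CB^{-1/2}\sqrt{E_j}+CR_0. \tag{11}$$
The constants $C$ in (10) and (11) do not depend on $B$ or $\delta$. Hence
$$\sqrt{E_j}\le\sqrt{c_jV_j}+CR_0,\qquad c_j=\sigma^2\big(\bar\kappa_j+O(\delta+B^{-1/2})\big)\frac{m_j}n. \tag{12}$$

Since $c_j=O(1/B)$, we have $\sum_j\psi(c_j)=\sigma^2\kappa+O(\delta+B^{-1/2})+o(1)$. Fix $\delta$ and $B$ so that this sum stays below $1/\ell(\rho)$ by a positive margin. If $V_1/R_0^2$ exceeded a sufficiently large constant, (12) would give $\sum_j\psi(E_j/V_j)<1/\ell(\rho)$, contrary to Lemma 3. Thus $\|e\|_\rho^2=V_1\le CR_0^2$. The second equation of (7) then gives $\|f\|_\rho\le CR_0$. ∎

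**Theorem 1.** *Let $x^*$ have type $\theta$ and no zero entry, and let $\rho>\rho_\theta$. With probability at least $1-e^{-cn}$ we have $\operatorname{sr}(M)\le\rho$. If also $\rho<1$ and*
$$R_0\le\exp(n^{1/4})\min_i|x_i^*|, \tag{13}$$
*then, with probability at least $1-e^{-cn}$, the nonlinear iteration (3) satisfies*
$$R_k\le C\rho^kR_0\qquad\text{for all }k\ge0. \tag{14}$$

*Proof.* Choose $\tau\in(\rho_\theta,\rho)$. Apply Lemma 4 to the linearization, started at each of the $2n$ coordinate vectors. This gives $\|M^k\|\le C\sqrt n\,\tau^k$ for $k\le K$. In particular $\|M^K\|\le\rho^K$. Hence $\operatorname{sr}(M)\le\rho$ and $\|M^k\|\le C\sqrt n\,\rho^k$ for all $k$.

Next, Lemma 4 applied to (7) gives $R_k\le C\tau^kR_0$ for $k\le K$. Therefore
$$\|M^k(e^K,f^K)\|\le C\sqrt n\,\rho^k\tau^KR_0\le\rho^{K+k}R_0\qquad(k\ge0).$$
By (13), the right side is less than $\min_i|x_i^*|$. By induction, (7) coincides with its linearization from step $K$ on, and (14) follows. ∎

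### 2.3. Sharpness

In the next lemma and the proofs of Theorems 2 and 3, we start from $e^0=0$ and $f^0=(1,0,\dots,0)^T$. When the series converges, put
$$\hat e=\sum_{k\ge0}z^{-k}e^k,\qquad \hat h=(zX+Y)\hat e.$$

**Lemma 5.** *Fix a real $z$ with $|z|=\rho>0$, a constant $c_*>0$ and a sequence $\epsilon_n\to0$. Let each $\chi_i(t)$ be $a_i|t|$ or $a_i\max(t,0)$, with bounded nonrandom $a_i\ge0$. Suppose that $n^{-1}\sum_i\mathbb E\chi_i(\xi)^2\to\kappa$ for $\xi\sim N(0,1)$, and that $\sigma^2\kappa\,\ell(\rho)>1$. Then, for (7) or its linearization, w.h.p. the following do not all hold:*
$$\sum_{k\ge K}\rho^{-k}\|e^k\|\le\epsilon_n,\qquad \|\hat e\|\ge c_*,\qquad |\hat e|\ge\chi(\hat h)-\zeta\ \text{ for some }\zeta\text{ with }\|\zeta\|\le\epsilon_n.$$

*Proof.* Let $\bar\kappa_j$ be the mean of $\mathbb E\chi_i(\xi)^2$ over block $j$. For a fixed unit vector $u\in\mathbb R^K$, the norm $\|\chi(\Xi_ju)\|$ is an $O(1)$-Lipschitz function of $\Xi_j$ with second moment $m_j\bar\kappa_j$. Lemma 1(b), a net of the sphere and positive homogeneity show that, w.h.p.,
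$$\|\chi(\Xi_ju)\|\ge(\sqrt{\bar\kappa_j}-\delta)\sqrt{m_j}\,\|u\|\qquad\text{for all }u.$$

Suppose the three conditions hold, and put $E_j=\|\hat e_{[j]}\|^2$. The vector $\sum_kz^{-k}v_j^k$ has squared norm $V_j-E_j$ and lies within $C\epsilon_n$ of the range of $O_j$. On $\Omega$, equation (9) shows that $\hat h_{[j]}$ lies within $C(B^{-1/2}\sqrt{E_j}+\epsilon_n)$ of a vector $\Xi_ju$ with
$$\|u\|\ge\sigma\big(\sqrt{V_j}-\sqrt{E_j}-C\epsilon_n\big)/\sqrt n.$$
The third condition now gives $\sqrt{E_j}\ge\sqrt{c_jV_j}-C\epsilon_n$, with $c_j\ge0$ of the form in (12). The second condition keeps $V_j$ away from zero. For small $\delta$ and large $B$ and $n$, it follows that $\sum_j\psi(E_j/V_j)>1/\ell(\rho)$. This contradicts Lemma 3. ∎

Let $s=1$ if $\omega<1$ and $s=-1$ if $\omega>1$. For $\omega=1$ either sign may be used.

**Theorem 2.** *Suppose that $x^*$ has no zero entry and that $(1+\theta)n/2+o(n)$ of its entries have sign $s$, where $\theta\in[0,1]$. Then $\operatorname{sr}(M)>\tau$ w.h.p. for each $\tau<\rho_\theta$. If $x^*$ also has type $\theta$, then $\operatorname{sr}(M)\to\rho_\theta$ in probability.*

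*Proof.* We may assume $\tau\in J$. Choose $\tau<\tau'<\tau''<\rho<\rho_\theta$. On the event $\operatorname{sr}(M)\le\tau$, the function $\hat e(z)$ of the linearization is analytic for $|z|>\tau$, including infinity. Summing the recursion gives
$$T(z)\hat e=\frac z{z-r}f^0,\qquad T(z)=\Delta(z)-zX-Y,\qquad \Delta(z)=\frac{d(z-r)}\omega I-\frac{\omega z}{z-r}\Sigma. \tag{15}$$

We first bound $T(z)^{-1}f^0$, without restricting to that event. Fix $z$ with $|z|=\tau'$. The matrix $T(z)$ is almost surely nonsingular. If $u$ is a unit vector annihilated by its rows $2,\dots,n$, then $\|T(z)^{-1}f^0\|=1/|(T(z)u)_1|$. Given those rows,
$$(T(z)u)_1=\text{const}+\sum_l\beta_lG_{1l},\qquad |\beta_l|\ge c|u_l|/\sqrt n.$$
The real or the imaginary part is therefore Gaussian with variance at least $c/n$. Hence $\mathbb E\|T(z)^{-1}f^0\|^{1/2}\le Cn^{1/4}$. By Fubini's theorem and Markov's inequality, w.h.p. the mean of $\|T(z)^{-1}f^0\|^{1/2}$ over $|z|=\tau'$ is at most $n$.

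Now suppose in addition that $\operatorname{sr}(M)\le\tau$. The function $\|\hat e(z)\|^{1/2}$ is subharmonic, so the Poisson bound gives $\|\hat e(z)\|\le Cn^2$ on $|z|=\tau''$. Cauchy's estimate yields $\|e^k\|\le Cn^2(\tau'')^k$. This is enough for the first condition of Lemma 5 at $z=s\rho$.

The second condition follows from the first row of (15), since that row of $T(z)$ has bounded norm w.h.p. Finally, $\Delta(s\rho)=(s/\eta)(I-sg\Sigma)$, so the other rows give
$$|\hat e_i|=\frac{\eta}{1-sg\Sigma_{ii}}\,|\hat h_i|\qquad(i\ge2).$$
Thus the third condition holds with $\chi_1=0$ and, by (5), $\kappa=\kappa_\theta(\rho)$. Since $\rho<\rho_\theta$, Lemma 5 shows that $\mathbb P(\operatorname{sr}(M)\le\tau)\to0$. The last assertion follows from Theorem 1. ∎

Instability does rule out convergence from almost every start. If $x^{(k)}\to x^*$, the recursion is eventually linear, so $\limsup R_k^{1/k}=\operatorname{sr}(M)$ unless the error enters a fixed proper subspace. For $\omega\ne1$ every affine piece of (3) has determinant $r^{2n}\ne0$, so this exception occurs only for a Lebesgue null set of initial pairs. For $\omega=1$ the same argument applies to $x\mapsto(D-L)^{-1}(Ux+|x|+b)$, whose pieces are also nonsingular.

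**Corollary 1.** *Put $\gamma=\min\{1,(2-\omega)/\omega\}$ and*
$$\sigma_0=\frac{d^2\gamma^4-1}{\gamma\sqrt{d^2\gamma^4+1}},\qquad \sigma_1=d\gamma-\frac1\gamma.$$

(a) *For the alternating vector, $\operatorname{sr}(M)\to\rho_0$ in probability. If $\sigma<\sigma_0$, then $\rho_0<1$, and (14) holds w.h.p. from the zero start for each $\rho\in(\rho_0,1)$. If $\sigma>\sigma_0$, then $x^*$ is unstable w.h.p.*

(b) *For $x^*=s(1,\dots,1)^T$ the same statements hold with $\rho_1$ and $\sigma_1$.*

(c) *We have $\sigma_0\le\sigma_c$, with equality for $\omega\le1$. If $\rho_\theta<1$ for some $\omega$, then $\omega=1$ is the unique minimizer of $\rho_\theta$.*

*Proof.* At $\rho=1$ we have $\eta=1/(d\gamma)$, $g=1/(d\gamma^2)$ and $\ell=1$. If $d\gamma^2>1$, then $\sigma_\theta=\kappa_\theta(1)^{-1/2}$ for $\theta=0,1$. Otherwise $\sigma_\theta\le0$ and $\rho_\theta>1$. The zero start has $R_0=\sqrt{2n}$, which satisfies (13). Parts (a) and (b) now follow from Theorems 1 and 2.

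By (5), $\kappa_\theta$ increases with $\eta$ and $g$, which gives $\sigma_0\le\sigma_c$. For $\alpha<\rho<1$ and $\omega\ne1$ we have $\omega/(\rho-\alpha)>1/\rho$. Replacing $\omega$ by $1$ therefore strictly lowers $\eta$ and $g$, and hence the root of (6). ∎

The next result shows that the pairing in Theorem 1 cannot be weakened to a condition on signs.

**Theorem 3.** *Let $\omega\le1$ and $2(d-1)/\sqrt3<\sigma<\sigma_c$. This range is nonempty for $d<3+2\sqrt2$. Let $x^*=(-1/n,\,n,\,-1/n,\,n,\dots)^T$. Then $\operatorname{sr}(M)\to\rho_0<1$ in probability, and the start $e^0=0$, $f^0=(1,0,\dots,0)^T$ satisfies (13). Nevertheless, for every fixed $C$ and $\rho<1$, the estimate (14) fails w.h.p.*

*Proof.* The matrix $M$ is the same as for the alternating vector, and $R_0=1$. Suppose that (14) holds. Summing (7) with $z=1$ gives
$$d\hat e=\hat h+\sum_k\phi(e^k)+f^0/\omega.$$
For even $i$ we have $\phi_i(e_i^k)=e_i^k$, so $(d-1)\hat e_i=\hat h_i$. For odd $i$ we have $\phi_i(t)\ge t-2\min(|t|,1/n)$, so
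$$(d-1)\hat e_i\ge\hat h_i+f_i^0/\omega-\zeta_i,\qquad \zeta_i=2\sum_k\min(|e_i^k|,1/n).$$
Here $\|\zeta\|\le2\sum_k\min(C\rho^k,n^{-1/2})\to0$. The case $i=1$ gives $\|\hat e\|\ge c$ on $\Omega$.

All three conditions of Lemma 5 thus hold at $z=1$, with $\chi_i(t)=|t|/(d-1)$ for even $i$ and $\chi_i(t)=\max(t,0)/(d-1)$ for odd $i$. Then $\kappa=3/(4(d-1)^2)$ and $\sigma^2\kappa>1$. So the probability of (14) tends to zero. ∎

### 2.4. Comparison with the SOR-Like Method

We quote the deformed circular law. The convergence is from [16, 17], and the description of the limit is from [18].

**Lemma 6.** *Suppose the fraction of positive diagonal entries of $\Sigma$ tends to $p$. The empirical eigenvalue distribution of $d\Sigma+\sigma G/\sqrt n$ converges in probability to a measure with positive density on*
$$\big\{t\in\mathbb C:\ \sigma^2\big(p|t-d|^{-2}+(1-p)|t+d|^{-2}\big)>1\big\}.$$

**Theorem 4.**

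(a) *Let $x^*$ be the alternating vector and $\sigma>\sigma_c$. Then w.h.p. $x^*$ is unstable for the SOR-like method (2) for every $\omega>0$.*

(b) *Let $x^*<0$, $d\ge5$ and $d<\sigma<d+1$. Then w.h.p. $x^*$ is unstable for (2) for every $\omega>0$, while the MSOR method with $\omega=1/2$ converges locally to $x^*$.*

*Proof.* The matrix $\Sigma A$ has the law of $d\Sigma+\sigma G/\sqrt n$. The open set in Lemma 6 contains $1$ in case (a) and $0$ in case (b), so it meets $(0,1)$. Hence w.h.p. $\Sigma A$ has an eigenvalue $\mu^{-2}$ with $\operatorname{Re}\mu>1$.

We now use a classical SOR argument [19]. For each nonzero root $\lambda$ of $\lambda^2-\omega\mu\lambda+\omega-1=0$, the number $\lambda^2$ is an eigenvalue of the iteration matrix of (2). The product of the roots is real, so they can be written as $a_1e^{i\vartheta}$ and $a_2e^{-i\vartheta}$ with $a_1,a_2$ real. If $|a_1|,|a_2|\le1$, then
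$$\omega\operatorname{Re}\mu\le|a_1+a_2|\le1+a_1a_2=\omega,$$
which is impossible. This proves both instability claims.

For the MSOR method in (b), the linearized $S_i$ is a filter with transfer function $1/\Delta(z)$, where $\Delta(z)=d(2z-1)+z/(2z-1)$. This transfer function has no pole with $|z|\in J$, and $1\in J$. By Parseval's identity we may take $\theta=1$ and $\kappa'=\max_{|z|=\rho}|\Delta(z)|^{-2}$ in Lemma 4. On $|z|=1$, with $w=|2z-1|^2\ge1$,
$$|\Delta(z)|^2=d^2w+\frac{1+9d/2}{w}-\frac{5d}2\ge(d+1)^2,$$
because $d^2\ge1+9d/2$. Hence $\sigma^2\kappa'\ell(\rho)<1$ for some $\rho<1$. The first paragraph of the proof of Theorem 1 now gives $\operatorname{sr}(M)<1$ w.h.p. ∎

In case (b) the circular law gives $\|A^{-1}\|\to\infty$ in probability. This is the ill-conditioned situation for which (3) was designed.

We also compare Corollary 1 with the known conditions. For $d-1<\sigma<\sigma_c$, the largest real eigenvalue of $W$ tends to $\sigma$ in probability [20]. So w.h.p. $A$ has a real eigenvalue in $(0,1)$. Then $\|A^{-1}\|>1$ in every operator norm, and by [3] the AVE is not uniquely solvable for all $b$. For $\omega\le1$, the MSOR method still finds the alternating solution from zero.

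### 2.5. Bounded Entries

The example in [8] uses uniformly distributed entries. For these we prove a weaker result, which suffices for a fixed stopping tolerance.

**Theorem 5.** *Let the entries of $G$ be independent copies of a bounded, symmetrically distributed variable of variance one. Let $x^*$ have type $\theta$, and let $\rho>\rho_\theta$. There is a constant $C$ such that, for every fixed $K$ and $t>0$,*
$$\limsup_{n\to\infty}\ \mathbb P\big(R_k>t\rho^kR_0\text{ for some }k\le K\big)\le C/t^2.$$

*Proof.* Equation (9) and the event $\Omega$ remain available. Constants $C_K$ may depend on $K$ and $B$. Partition block $j$ into cells $N$, namely the pairs inside the block and the remaining single indices.

For a cell $N$, run (7) with the values $(e_i^k)_{i\in N,\,k\le K}$ prescribed to be an array $a$. The resulting sequence $v_j(a)$ does not depend on the rows of $G$ in $N$. The true sequence is $v_j(a_N)$, where $a_N$ is the array of true values. Let $\Omega_N\supseteq\Omega$ be the event $\Omega$ for the matrix with these rows set to zero. On $\Omega_N$, the map $a\mapsto v_j(a)$ is $C_K$-Lipschitz and $\|v_j(0)\|_\rho\le C_KR_0$. On $\Omega$ we have $\sum_N\|a_N\|^2\le C_KR_0^2$.

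Let $\xi_i$ now denote row $i\in N$ of $G_j$. Condition on the rows outside $N$, and apply Hoeffding's inequality on an $R_0/n$-net of the ball $\|a\|\le C_KR_0$. The net has polynomial size, and $\|\xi_i\|\le C\sqrt n$. On $\Omega_N$, except with probability smaller than any power of $1/n$,
$$\big|\xi_i\big(v_j^k(a)-v_j^k(0)\big)\big|\le(\|a\|+R_0/\sqrt n)\ln n$$
throughout the ball. Let $\Omega'$ be the intersection of $\Omega$ with all these events, so that $\mathbb P(\Omega')\to1$.

Put $h_i'=\sigma\xi_iv_j(0)/\sqrt n$. On $\Omega'$ we have $\sum_i\|h_i'-\sigma\xi_iv_j/\sqrt n\|_\rho^2=o(R_0^2)$. Hence (11) holds on $\Omega'$ with $(\sum_i\|S_i(h_i')\|_\rho^2)^{1/2}$ in place of $\Psi_j(Z_j)$.

For a pair, $h_i'$ and $-h_{i'}'$ have the same conditional law. Let $\kappa_N=\kappa_0$ for a pair and $\kappa_N=\kappa_1$ for a single index. Lemma 2 gives
$$\mathbb E\Big[1_{\Omega_N}\sum_{i\in N}\|S_i(h_i')\|_\rho^2\Big]\le\frac{\sigma^2|N|\kappa_N}n\,\mathbb E\big[1_{\Omega_N}\|v_j(0)\|_\rho^2\big].$$
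The last expectation is at most $\mathbb E[1_{\Omega'}(V_j+C_KR_0\|a_N\|)]+o(R_0^2)$. On $\Omega'$, the mean of $\|a_N\|$ over the cells is at most $C_KR_0/\sqrt n$. Summing over cells, we find that for large $n$ the numbers $\mathbb E[1_{\Omega'}E_j]$ satisfy (12), with constants independent of $K$.

The end of the proof of Lemma 4 now gives $\mathbb E[1_{\Omega'}(\|e\|_\rho^2+\|f\|_\rho^2)]\le CR_0^2$. Markov's inequality completes the proof. ∎

## 3. Numerical Examples

The values below are evaluations of the limiting formulas, not measurements from runs of the method.

**Example 1.** Let $d=2$. Table 1 compares the alternating vector ($\theta=0$) with the constant vector $s(1,\dots,1)^T$ ($\theta=1$).

*Table 1. Thresholds, and convergence factors at $\sigma=0.5$.*

| $\omega$ | $\sigma_0$ | $\sigma_1$ | $\rho_0$ | $\rho_1$ |
|---|---|---|---|---|
| 0.80 | 1.342 | 1.000 | 0.76 | 0.81 |
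| 1.00 | 1.342 | 1.000 | 0.65 | 0.71 |
| 1.05 | 0.968 | 0.704 | 0.81 | 0.88 |
| 1.10 | 0.580 | 0.414 | 0.97 | 1.05 |

At $\omega=1.1$ the method passes the customary test, although $-(1,\dots,1)^T$ is unstable for the same matrix.

**Example 2** (see [8]). Let $A$ be $100I$ minus a matrix with independent entries uniform on $[-0.02,0.02]$. Then $d=100$, $\sigma=0.02\sqrt{n/3}$ and $\sigma_c\approx99.985$. The order $n=3000$ corresponds to $\sigma\approx0.632$, for which (6) gives $\rho_0\approx0.0115$ at $\omega=1$. This test therefore lies far inside the range covered by Theorem 5.

## 4. Conclusions

For the Gaussian problems (4) with the alternating solution, we have found the limiting threshold, convergence factor and optimal parameter of the MSOR method. The reflection inequality explains why the rate of the linearization bounds the nonlinear iteration from its first step. This test vector tolerates more noise than the least favorable constant vector, so experiments should include both.

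Our convergence statements concern one prescribed start at a time, and they leave the critical value of $\sigma$ open. For non-Gaussian entries, convergence as $k\to\infty$ at fixed $n$ and sharpness of the threshold remain unproved.
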